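# Jittering against particle degeneracy: a sharp bandwidth threshold in strongly mixing state space models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Particle filters for static parameters are often kept alive by shrinking and jittering the resampled particles. We find how much jitter this takes. The setting is a smooth, strongly mixing, identified state space model with $p$ parameters drawn from a smooth prior, and a filter with $n$ particles and multinomial resampling. Error is measured relative to the spread of the true posterior. For $p\ge3$ the relative bandwidth has a threshold at $n^{-1/p}(\log n)^{-1/2}$. At or below this order the filter is accurate for $T$ observations if and only if $T=o(n^{2/p})$, exactly as without jitter. Above it, covariance preserving jitter with bandwidth at most $(\log n)^{-4}$ is accurate for $n/(\log n)^{5p}$ observations, and no bandwidth takes this filter beyond order $n$. The $n^{-1/3}$ rate of Flury and Shephard clears the threshold when $p=3$ and misses it when $p\ge4$. If the posterior is correlated, jittering the coordinates independently forfeits almost all of the gain.

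Keywords: Jittering, kernel shrinkage, particle degeneracy, particle filter, relative entropy, static parameters

## 1 Introduction

The simplest way to learn the parameters of a state space model on-line is to append them to the state and run a particle filter. Resampling then exhausts the stock of parameter values. Gordon, Salmond, and Smith (1993) responded by adding noise, and West (1993) and Liu and West (2001) used shrinkage to offset the extra variance. Flury and Shephard (2009) derived a bandwidth by treating one resampling step as the estimation of a distribution function. They obtained the rate $n^{-1/3}$ in every dimension and proposed it as a remedy for degeneracy.

Degeneracy builds up over many steps, so a one step calculation cannot show that a remedy works. Here we ask how many observations a jittered filter can absorb before it loses the posterior. We answer this for smooth, strongly mixing and identified models with a hidden dynamic state. With $p\ge3$ parameters, a bandwidth of order at most $n^{-1/p}(\log n)^{-1/2}$ leaves the horizon at its unjittered value $n^{2/p}$. Any larger order, up to $(\log n)^{-4}$, lifts it to $n$ apart from logarithms, provided the jitter preserves the whole covariance matrix.

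Kantas, Doucet, Singh, Maciejowski, and Chopin (2015) survey particle methods for static parameters. The exponent $2/p$ is suggested by Chopin (2004), who found that the asymptotic variance of sequential importance sampling, relative to the posterior variance, grows like $t^{p/2}$. Le Gland and Oudjane (2004) give time uniform bounds for regularised filters under mixing conditions which a static parameter violates. Crisan and Míguez (2017) give such bounds for a nested jittered filter, assuming stability of the parameter posterior. They use fixed test functions, which do not resolve a concentrating posterior. Carmier, Kyrgyzov, and Cournède (2017) study repeated jittering in Gaussian models with the Monte Carlo error set aside. Chen, Gerber, Andrieu, and Douc (2024) prove consistency under vanishing artificial dynamics, and leave open the growth in time of the particle error. We know of no earlier determination of the bandwidth needed for accuracy on the scale of the posterior.

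Our argument borrows from several sources. The change of measure is the size biasing of Lyons, Pemantle, and Peres (1995), which also underlies Andrieu, Doucet, and Holenstein (2010). Relative entropy was applied to filter stability by Clark, Ocone, and Coumarbatch (1999) and to sequential Monte Carlo by Huggins and Roy (2019). Our bound for a single sampling step is close to those of Goldfeld, Greenewald, Niles-Weed, and Polyanskiy (2020) for smoothed empirical measures.

Section 2 sets up the problem and Section 3 states the results. Section 4 applies them to bandwidth rules. Section 5 records their limits and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Understanding repeated jittering

### 2.1 The model

The parameter $\theta\in\mathbb R^p$ has prior density $\pi_0$, and $x_0$ is independent of $\theta$. The hidden chain has transition density $f_\theta(x_t|x_{t-1})$ and the observations have density $g_\theta(y_t|x_t)$. These two densities are with respect to fixed probability measures on standard Borel spaces. The following assumptions hold throughout.

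**Assumption 1** *The densities $f_\theta$ and $g_\theta$ take values in $[C_0^{-1},C_0]$ for some $C_0>1$, and have three uniformly bounded continuous derivatives in $\theta$.*

**Assumption 2** *The density $\pi_0$ is bounded and has an exponential moment. The second and third derivatives of $\log\pi_0$ are bounded and continuous.*

**Assumption 3** *There is a bounded vector valued statistic $\varphi$ of $d$ consecutive observations whose stationary mean $\Phi(\theta)$ identifies $\theta$, in this sense: for every $K$ there is $c_K>0$ such that*
$$|\Phi(\theta)-\Phi(\theta')|\ge c_K\min(1,|\theta-\theta'|)\qquad\text{whenever }|\theta'|\le K.$$

The filter never uses $\varphi$. The likelihood need not be log-concave.

**Example 1** *Let $x_t$ be a two state chain with switching probabilities in $(0.1,0.4)$. Let $y_t$ be binary, with success probability in $(0.1,0.4)$ in one state and in $(0.6,0.9)$ in the other. Write each of the four probabilities as a scaled logistic function of one coordinate of a Gaussian $\theta$. The joint moments of three consecutive observations smoothly determine the second eigenvalue of the chain and the first three moments of the success probability, and hence all four probabilities. So the assumptions hold with $p=4$. Fixing coordinates or stacking independent copies gives any other $p$.*

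Write $\pi_t$ for the posterior of $\theta$ given $y_{1:t}$, with mean $m_t$ and covariance $V_t$. Let $p_t$ be the forecast density of $y_t$ given $y_{1:t-1}$, and $Z_t=\prod_{s\le t}p_s(y_s)$.

### 2.2 The filter

Start with $n$ equally weighted independent prior draws $(\theta_0^{(i)},x_0^{(i)})$. At time $t$ let $\mu_t=\sum_iW_t^{(i)}\delta_{\theta_t^{(i)}}$ have mean $\widehat m_t$ and covariance $\widehat V_t$. Independently for each $i$, draw a parent $j$ from the weights and set
$$\theta_{t+1}^{(i)}=\widehat m_t+\beta_t\big(\theta_t^{(j)}-\widehat m_t\big)+h_tS_t^{1/2}\epsilon_{t+1}^{(i)},\qquad\beta_t=\sqrt{1-h_t^2},\quad\epsilon_{t+1}^{(i)}\sim N(0,I).\tag{1}$$
Then draw $x_{t+1}^{(i)}$ from $f_{\theta_{t+1}^{(i)}}(\cdot|x_t^{(j)})$ and put $W_{t+1}^{(i)}\propto g_{\theta_{t+1}^{(i)}}(y_{t+1}|x_{t+1}^{(i)})$. The filter's forecast density and marginal likelihood are
$$\widehat p_t(y)=\frac1n\sum_ig_{\theta_t^{(i)}}(y|x_t^{(i)}),\qquad\widehat Z_t=\prod_{s\le t}\widehat p_s(y_s).$$

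Let $\mathcal G_t$ be the history of the data and the particles. The relative bandwidth $h_t\in[0,1/2]$ and the positive semidefinite matrix $S_t$ may be any $\mathcal G_t$ measurable choices with $\operatorname{tr}S_t\le C_S\operatorname{tr}\widehat V_t$, for a fixed $C_S$. We call the jitter *matched* if $S_t=\widehat V_t$, as in Liu and West (2001). It then preserves the mean and covariance. We call it *independent* if $S_t$ is diagonal.

Applied to the parameter, the rule of Flury and Shephard (2009) is an independent jitter. It has $h_t=1.59\,\mathrm{ESS}_t^{-1/3}$, where ESS is the effective sample size, and squared scaled interquartile ranges on the diagonal of $S_t$. Assumption 1 makes every weight of order $1/n$, so $h_t\asymp n^{-1/3}$. Chebyshev's inequality gives the trace bound.

### 2.3 Particle degeneracy

Let $\mathcal W$ be the quadratic Wasserstein distance. Write $\Delta(\nu,\pi_t)$ for this distance after both laws have been transformed by $V_t^{-1/2}$, and put $\Delta_t=\Delta(\mu_t,\pi_t)$. It bounds the errors in the mean and standard deviation of every linear combination of $\theta$, in units of the true posterior standard deviation. Let $P$ be the joint law of the parameter, the data and the filter.

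**Definition 1** *The filter tracks the posterior up to $T=T_n$ if $\max_{t\le T}\Delta_t\to0$ in $P$-probability as $n\to\infty$.*

A rough calculation indicates what to expect. The initial particles are about $n^{-1/p}$ apart, and the posterior becomes that narrow at $t=n^{2/p}$. By then a line of descent has collected jitter of variance about $h^2\sum_{s\le t}s^{-1}\asymp h^2\log n$. The jitter fills the gaps in time only if $h$ exceeds
$$h_n^*=n^{-1/p}(\log n)^{-1/2}.$$

## 3 The bandwidth threshold

### 3.1 Enough jitter

**Theorem 1** *Let the jitter be matched, with $h_t\le(\log n)^{-4}$. If $p\ge3$, suppose also that $h_t\ge\omega_nh_n^*$ for $t\ge\log n$, where $\omega_n\to\infty$. Then the filter tracks the posterior up to $T=\lfloor n/(\log n)^{5p}\rfloor$, and $\max_{t\le T}|\widehat Z_t/Z_t-1|\to0$ in probability.*

**Proof.** See Appendix A.3.

When $h_t\asymp h$, a line of descent forgets its parameter value after about $h^{-2}$ steps. The theorem allows far longer horizons than this, so it does not come from treating the jitter as a small perturbation.

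### 3.2 Too little jitter

**Theorem 2** *Let $p\ge3$ and $h_t\le Ch_n^*$ for a fixed $C$, with any $S_t$ allowed in Section 2.2. Then the filter tracks the posterior up to $T$ if and only if $T=o(n^{2/p})$.*

**Proof.** See Appendix A.4.

This includes $h_t=0$. Between them, Theorems 1 and 2 leave no gap in the order of the threshold.

### 3.3 Two ceilings

Call the posterior *correlated* if $\liminf_tP(|V_{t,12}|\ge a/t)>0$ for some $a>0$, after relabelling coordinates if necessary. By Lemmas 1 and 3 below, every model with $p\ge2$ becomes correlated if a large multiple of $\theta_2$ is added to $\theta_1$.

**Theorem 3** *Suppose the filter tracks the posterior up to $T$.*

*(a) If the jitter is matched, then $T=O(n)$, whatever the bandwidths.*

*(b) If the jitter is independent, the posterior is correlated, and $h\le h_t\le Ch$ for a deterministic $h=h_n\ge n^{-1/2}$, then $T=O(h^{-2})$.*

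**Proof.** See Appendix A.5.

### 3.4 An entropy bound

The main tool is a second law $Q$, under which the filter generates its own data. Tag a uniformly chosen initial particle. At each step, tag a uniformly chosen member of the new generation and give it the previous tagged particle as its parent. Produce the particles otherwise as in Section 2.2, and draw the observation from $g$ at the tagged particle. Write $(\vartheta_t,X_t)$ for the tagged particle and $\mathcal H_t$ for $\mathcal G_t$ enlarged by the tags.

Suppose that the tag has law $W_t$ given $\mathcal G_t$. Then, given $\mathcal G_t$, the new particles have their usual i.i.d. law and are independent of the new tag. Hence $y_{t+1}$ has density $\widehat p_{t+1}$, and Bayes' rule gives the new tag the law $W_{t+1}$. By induction,
$$Q(\vartheta_t\in\cdot\,|\mathcal G_t)=\mu_t,\qquad\frac{dQ}{dP}\Big|_{\mathcal G_t}=\frac{\widehat Z_t}{Z_t}.\tag{2}$$

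We view the particles through a Gaussian blur, which is no part of the algorithm. Take deterministic variances $r_0\ge r_1\ge\dots>0$, let $\phi_r$ be the $N(0,rI)$ density, and put
$$\nu_t(u,x)=\sum_iW_t^{(i)}\phi_{r_t}\big(u-\theta_t^{(i)}\big)f_{\theta_t^{(i)}}\big(x|x_t^{(i)}\big).$$
We compare this with the true density $\Pi_t$ of $(\theta,x_{t+1})$ given $y_{1:t}$.

Fix $K$ and $\delta\in(0,1/2]$. Let $\mathcal R_t$ be the event, defined in (8), that the data are typical up to time $t$ with constant $K$. Let $\tau$ be the first time that $\mathcal R_t$ fails or $\Delta_t>\delta$, capped at $T$. Write $P_\tau,Q_\tau$ for the two laws on $\mathcal G_\tau$, and $\bar t=t+1$. The constant $c_1>0$ below depends only on the model.

**Proposition 1** *Let $T\le n$ and $h_t\le\bar h\le1/\log n$. Put*
$$\mathcal E_1=\sum_{t=0}^Tr_t,\qquad\mathcal E_2=\frac1n\sum_{t=0}^T\frac{\log^{3p}(t+2)}{(\bar t\,r_t)^{p/2}}.$$
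*Suppose that one of the following holds.*

*(i) The $r_t$ are constant. Then put $\mathcal E_3=\bar h^2T\log n$.*

*(ii) The jitter is matched and $r_t-r_{t+1}\le c_1h_t^2/(2\bar t)$. Then put $\mathcal E_3=\bar h^2\log^7n$.*

*If $\mathcal E_1,\mathcal E_2,\mathcal E_3\le1$, then*
$$\mathrm{KL}(Q_\tau\|P_\tau)+\mathrm E_Q\,\mathrm{KL}(\nu_\tau\|\Pi_\tau)\le C\big(\mathcal E_1+\sqrt{\mathcal E_2}+\mathcal E_3\big),\tag{3}$$
*where $C$ depends only on the model, $K$ and $C_S$.*

**Proof.** See Appendix A.2.

The three terms are the costs of blurring, sampling and jittering. The initial sample needs a blur wider than $n^{-1/p}$, while a long run needs a much narrower one. Case (ii) reconciles the two, because the jitter gradually replaces the blur.

## 4 Illustrations

Table 1 applies the theorems to matched jitter with a bandwidth of constant order over time.

| Bandwidth | $p\le2$ | $p=3$ | $p=4$ | $p\ge5$ |
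|---|---|---|---|---|
| $0$ | $n$ | $n^{2/3}$ | $n^{1/2}$ | $n^{2/p}$ |
| $n^{-1/3}$ | $n$ | $n$ | $n^{1/2}$ | $n^{2/p}$ |
| $(n\log n)^{-1/4}$ | $n$ | $n$ | $n$ | $n^{2/p}$ |
| $n^{-1/(p+4)}$ | $n$ | $n$ | $n$ | $n$ |

Table 1: Tracking horizons under matched jitter. Entries equal to $n$ hold up to a power of $\log n$. The others are exact orders.

The rate $n^{-1/3}$ thus has critical dimension three, where it succeeds only because of the logarithm in $h_n^*$. The one step bias found by Flury and Shephard (2009, Proposition 2) is negligible beside the Monte Carlo error when $h=o(n^{-1/4})$. Such a bandwidth can clear the threshold only if $p\le4$. The kernel density rate $n^{-1/(p+4)}$ has a larger one step bias, but with matched shrinkage it reaches the long horizon in every dimension.

The two aims can be met together by letting the bandwidth change. Use matched jitter with $h_t=1.59\,\mathrm{ESS}_t^{-1/3}$ for $t<\log n$, and $h_t=(\log n)^{-4}$ afterwards. This rule does not involve $p$, has the $n^{-1/3}$ rate at each fixed time, and satisfies Theorem 1 for every $p$.

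Now take independent jitter, a correlated posterior and a bandwidth of constant order. For $p\ge3$, Theorems 2 and 3(b), applied along subsequences, give $T=o(n^{2/p}\log n)$ whatever that order is. For $p=2$ the rate $n^{-1/3}$ gives $T=O(n^{2/3})$, which is shorter than the horizon with no jitter.

## 5 Further remarks

A power of $\log n$ separates Theorem 1 from Theorem 3(a), and we have not closed this gap. The results are asymptotic with $p$ fixed, and are not tuning advice for moderate $n$. Theorem 1 does not cover a bandwidth held fixed as $n$ grows.

Assumption 1 is the usual strong mixing condition. It excludes the Gaussian and stochastic volatility examples of Flury and Shephard (2009). Assumption 3 excludes permanent multimodality. We resample multinomially at every step and jitter only the parameter, whereas they also jitter the dynamic state.

## 6 Conclusion

For the models treated here with $p\ge3$, jitter extends the life of the filter only when its bandwidth is of larger order than $n^{-1/p}(\log n)^{-1/2}$. Small matched jitter above that level cuts the number of particles needed for $T$ observations from more than $T^{p/2}$ to $T$ times a power of $\log T$.

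## A Appendix

Constants $C,c>0$ may change from line to line. They never depend on $n$, $t$, the moment order $k$, the data or the particles. We take $n$ large and write $\nu(\psi)=\int\psi\,d\nu$. Put $b_t=\{\log(t+2)/\bar t\}^{1/2}$. This decreases in $t$, and $b_{\lfloor t/2\rfloor}\le\sqrt2\,b_t$.

### A.1 Preliminaries

We use two Gaussian inequalities. Let $\gamma=N(0,\Sigma)$ be nonsingular, let $U\sim\nu$ and $\xi\sim\gamma$ be independent, and let $\beta^2+h^2=1$. Identifying variables with their laws,
$$\mathrm{KL}(\beta U+h\xi\,\|\,\gamma)\le\beta^2\,\mathrm{KL}(\nu\|\gamma),\qquad\mathcal W(\nu,\gamma)^2\le2\|\Sigma\|\,\mathrm{KL}(\nu\|\gamma).\tag{4}$$
The first is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry, Gentil, and Ledoux (2014, Chapter 5)). The second is due to Talagrand (1996).

Next, $a\log(a/b)-a+b=\zeta(a,b)^2$, where
$$\zeta(a,b)=(a-b)\Big\{\int_0^1\frac{(1-s)\,ds}{b+s(a-b)}\Big\}^{1/2}$$
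is smooth on $(0,\infty)^2$. So for random densities with respect to a probability measure, all with values in a fixed compact subset of $(0,\infty)$, Minkowski's inequality gives
$$\big\{\mathrm E\,\mathrm{KL}(a'\|b')\big\}^{1/2}\le\big\{\mathrm E\,\mathrm{KL}(a\|b)\big\}^{1/2}+C\big\{\mathrm E\|a-a'\|_\infty^2+\mathrm E\|b-b'\|_\infty^2\big\}^{1/2}.\tag{5}$$

**Lemma 1** *The second and third derivatives of $\log\pi_t$ are bounded by $C\bar t$, and $V_t\ge4c_1I/\bar t$ for some $c_1>0$. The densities of $x_{t+1}$ and $y_{t+1}$ given $(\theta,y_{1:t})$ are uniformly Lipschitz in $\theta$.*

**Proof.** Given $\theta$ and the data, the hidden chain is Markov, and each of its kernels dominates $C_0^{-2}$ times a probability measure. So bounded functions of the past and the future, separated by $j$ steps, have covariance $O(\varrho^j)$, where $\varrho=1-C_0^{-2}$.

The first three derivatives of the log-likelihood are sums of joint cumulants, of order at most three, of derivatives of $\log\{f_\theta(x_s|x_{s-1})g_\theta(y_s|x_s)\}$. Each cumulant decays geometrically in the largest gap between its successive times. The sums are therefore $O(t)$. Likewise the gradient of either predictive density is a bounded term plus a geometric series of covariances. Finally, the Cramér–Rao inequality for the location family of $\pi_t$ gives $V_t^{-1}\le\pi_t(-\nabla^2\log\pi_t)\le C\bar tI$. □

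A *window* is a set of times $w=(s,s+L]$ with $s\ge d$. Let $\bar\varphi_w$ be the average of $\varphi(y_{j-d+1:j})$ over $j\in w$. The next lemma holds under $Q$, and also under $P$ with $(\vartheta_j,X_j)=(\theta,x_j)$.

**Lemma 2** *The map $\Phi$ is Lipschitz, and*
$$|\bar\varphi_w-\Phi(\vartheta_s)|\le M_wL^{-1/2}+C\max_{j\in w}|\vartheta_j-\vartheta_s|,\qquad\Pr(M_w>x)\le Ce^{-cx^2}.\tag{6}$$

**Proof.** Put $z_j=(X_j,y_{j-d+1:j})$ and let $\mathsf K_\theta$ be its kernel at a fixed parameter. These kernels are uniformly ergodic, uniformly in $\theta$, and Lipschitz in $\theta$ in total variation. So $\psi_\theta=\sum_{j\ge0}\{\mathsf K_\theta^j\varphi-\Phi(\theta)\}$ is uniformly bounded, and $\varphi-\Phi(\theta)=\psi_\theta-\mathsf K_\theta\psi_\theta$. Integrating this against the stationary law of $\mathsf K_{\theta'}$ shows that $\Phi$ is Lipschitz.

With $\psi=\psi_{\vartheta_s}$ and $\mathsf K=\mathsf K_{\vartheta_s}$, the term $\varphi(z_j)-\Phi(\vartheta_s)$ equals
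$$\{\psi(z_j)-\mathsf K_{\vartheta_j}\psi(z_{j-1})\}+(\mathsf K_{\vartheta_j}-\mathsf K)\psi(z_{j-1})+\{\mathsf K\psi(z_{j-1})-\mathsf K\psi(z_j)\}.$$
The first part is a bounded martingale difference, the second is at most $C|\vartheta_j-\vartheta_s|$, and the third telescopes. Apply Azuma's inequality. □

Let $M_t^*$ be the largest $M_w$ over windows ending by $t$. A union bound and the Borel–Cantelli lemma give
$$\|M_t^*\|_k\le C\sqrt{k\log(t+2)},\qquad\sup_tM_t^*/\sqrt{\log(t+2)}<\infty\ \text{ a.s.}\tag{7}$$

Define $\mathcal R_t$ as the event that, for all $s\le u\le t$ and all windows $w$ ending by $u$, with $L$ the length of $w$,
$$\begin{gathered}|m_u|\le K,\qquad|m_u-m_s|\le Kb_s,\qquad\pi_u(|\cdot-m_u|^4)\le(Kb_u)^4,\\|\bar\varphi_w-\Phi(m_u)|\le K\sqrt{\log(u+2)/L},\qquad\sum_{j\le\min(u,n)}\operatorname{tr}V_j\le K\log n.\end{gathered}\tag{8}$$
Put $\mathcal R_\infty=\bigcap_t\mathcal R_t$.

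**Lemma 3** *As $K\to\infty$, $P(\mathcal R_\infty)\to1$ uniformly in $n$. Also, for each $K$,*
$$\mathrm E_P\big[\pi_t(|\cdot-\theta|^2);\,|\theta|\le K\big]\le C/\bar t.\tag{9}$$
*In particular $\bar t\operatorname{tr}V_t=O_P(1)$.*

**Proof.** Draw $\theta'$ from $\pi_t$, independently of $\theta$ given the data. The pairs $(\theta,y_{1:t})$ and $(\theta',y_{1:t})$ have the same law. So (6), with the window $(d,t]$, shows that $\bar t^{1/2}|\Phi(\theta)-\Phi(\theta')|$ has uniformly Gaussian tails. For $t\le d$ this is trivial. By Assumption 3 the same holds for $\bar t^{1/2}\min(1,|\theta-\theta'|)$ on $\{|\theta|\le K\}$.

Every moment of $|\theta-\theta'|$ is bounded in $t$. The Cauchy–Schwarz inequality now gives (9). For a large constant $A$ and all large $t$ it also gives
$$\mathrm E_P\big[|\theta-\theta'|^4;\,|\theta|\le K,\ |\theta-\theta'|>Ab_t\big]\le C\bar t^{-4}.$$
These bounds remain summable after division by $b_t^4$. Hence $\sup_tb_t^{-4}\pi_t(|\cdot-\theta|^4)<\infty$ almost surely. With Lemma 2 and (7), this shows that the first four conditions in (8) hold at all times for a finite random $K$. The fifth follows from (9) and Markov's inequality. □

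By Lemma 1 and the definition of $\Delta_t$, for $t<\tau$,
$$|\widehat m_t-m_t|\le Kb_t,\qquad\operatorname{tr}\widehat V_t\le3\operatorname{tr}V_t\le Cb_t^2,\qquad\widehat V_t\ge c_1I/\bar t.\tag{10}$$

**Lemma 4** *Consider any sequence of times $t$, data sets and densities $\nu$ with $\mathrm{KL}(\nu\|\pi_t)\to0$. Suppose the fourth moments of $\nu$ and $\pi_t$ about $m_t$ are $O(\bar t^{-8/5})$. Then $\Delta(\nu,\pi_t)\to0$. If $t\to\infty$, then also $\Delta(N(m_t,V_t),\pi_t)\to0$.*

**Proof.** By passing to subsequences we may assume that $t$ is bounded or that $t\to\infty$. In the first case use Pinsker's inequality, a maximal coupling, the fourth moments and $V_t\ge cI$.

In the second case let $\gamma_\nu$ be the Gaussian with the mean and covariance of $\nu$. Expand $\log(\gamma_\nu/\pi_t)$ to second order at that mean. The quadratic part has the same integral under $\nu$ and $\gamma_\nu$, so Lemma 1 gives
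$$\mathrm{KL}(\nu\|\pi_t)=\mathrm{KL}(\nu\|\gamma_\nu)+\mathrm{KL}(\gamma_\nu\|\pi_t)+O(\bar t\cdot\bar t^{-6/5}).$$
Both divergences on the right therefore vanish. The same applies with $\nu=\pi_t$. Hence $\gamma_\nu$ and $N(m_t,V_t)$ merge in total variation. After standardising by $m_t$ and $V_t$, the mean and covariance of $\gamma_\nu$ must tend to $0$ and $I$. The second inequality in (4) completes the proof. □

The last lemma controls the tails of the particle cloud. Put $\mathcal O_t=\{\tau\ge t\}\cap\mathcal R_t$ and $\lambda_t=\{\log(e+t\bar h^2)\}^{1/2}$.

**Lemma 5** *Let $T\le n$ and $h_t\le\bar h\le1/\log n$. Under $Q$, the variable $D_t=|\vartheta_t-m_t|1_{\mathcal O_t}$ satisfies $\|D_t\|_k\le Ck^2\lambda_tb_t$ for all $t\le T$ and $k\ge2$.*

**Proof.** The tagged particle obeys (1) with standard normal $\epsilon_{s+1}$ independent of $\mathcal H_s$. The martingale $\Gamma_s=\sum_{j<s\wedge\tau}h_jS_j^{1/2}\epsilon_{j+1}$ has conditionally Gaussian increments. By (8) and (10) their total variance is at most $C\bar h^2\log n$. So
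$$Q\big(\max_s|\Gamma_s|>x\,\big|\,\mathcal H_0\big)\le C\exp\{-cx^2/(\bar h^2\log n)\}.\tag{11}$$
Iterating (1) and summing by parts gives $D_t\le|\vartheta_0|+C+2\max_s|\Gamma_s|$. Hence $\|D_t\|_k\le Ck$, which settles $t<2d$.

Now let $a=\lfloor t/2\rfloor\ge d$. Put $N_a=0$ and $N_{s+1}=\beta_sN_s+h_sS_s^{1/2}\epsilon_{s+1}$ while $s<\tau$, freezing $N$ afterwards. Take $v=Cb_a^2$, so that $\operatorname{tr}S_s\le v$ for these $s$, and let $G_s=\exp(|N_s|^2/4v)$. A Gaussian integral and the weighted arithmetic–geometric mean inequality give
$$\mathrm E_Q[G_{s+1}|\mathcal H_s]\le e^{h_s^2/2}G_s^{1-h_s^2/2}\le G_s+2\bar h^2,\qquad s<\tau.$$
The supermartingale maximal inequality yields
$$Q\big(\max_{a\le s\le t}|N_s|>x\big)\le\{1+2(t-a)\bar h^2\}e^{-x^2/4v}.\tag{12}$$
So $Y=b_t+\max_{a\le s\le t}|N_s|+M_t^*\bar t^{-1/2}$ has $\|Y\|_k\le C\sqrt k\,\lambda_tb_t$.

Work on $\mathcal O_t$. Put $\beta_{a,s}=\prod_{a\le j<s}\beta_j$ and $D=|\vartheta_a-m_t|\le D_a+Cb_t$. Since $|\widehat m_j-m_t|\le Cb_t$ for $a\le j<t$,
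$$|\vartheta_s-m_t-\beta_{a,s}(\vartheta_a-m_t)|\le CY,\qquad a\le s\le t.$$
If $\beta_{a,t}\le1/2$, this gives $D_t\le D_a/2+CY$.

Suppose instead that $\beta_{a,t}>1/2$. For an integer $J\le t/2$, split $(a,t]$ into $J$ windows of length at least $t/(4J)$. On one of them, starting at $s$ say, $\beta_{a,\cdot}$ falls by at most $1/J$. There $|\vartheta_j-\vartheta_s|\le D/J+CY$, while $|\vartheta_s-m_t|\ge D/2-CY$. Compare $\bar\varphi_w$ with $\Phi(\vartheta_s)$ by (6) and with $\Phi(m_t)$ by (8). Assumption 3 then gives
$$\min(1,D)\le C'\big(Y\sqrt J+D/J\big).$$
After enlarging $C'$ this also holds for $J>t/2$, because then $Y\sqrt J\ge c$. Choosing $J=\lceil2C'(1+D)\rceil$ gives $\min(1,D)\le CY\sqrt{1+D}$, and so $D\le CY(1+D)^{3/2}$.

In both cases $D_t\le D_a/2+CY(1+D_a)^{3/2}$. Hölder's inequality and $\|D_a\|_{3k}\le Ck$ give
$$\|D_t\|_k\le\tfrac12\|D_a\|_k+Ck^2\lambda_tb_t.$$
Since $\lambda_ab_a\le\sqrt2\,\lambda_tb_t$, induction on $t$ finishes the proof. □

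### A.2 Proof of Proposition 1

Put $F_t=\log(\widehat Z_t/Z_t)+\mathrm{KL}(\nu_t\|\Pi_t)$. By (2), the left side of (3) is $\mathrm E_QF_\tau$. We bound one increment of $F$.

Fix $t<\tau$ and work under $Q$ given $\mathcal G_t$. Drop the subscripts on $h,\beta,S$ and translate so that $\widehat m_t=0$. Let $(\vartheta,X)$ and $(\vartheta',X')$ be the tagged particle at times $t$ and $t+1$. Form $U$ and $U'$ by adding independent $N(0,r_tI)$ and $N(0,r_{t+1}I)$ noise to $\vartheta$ and $\vartheta'$. Put $\sigma^4=\mathrm E|U|^4$ and $\varepsilon=r_t-r_{t+1}$.

Let $a(x|U)=\mathrm E[f_\vartheta(x|X)|U]$, and let $a^*(x|u)$ be the true density of $x_{t+1}$ given $\theta=u$ and $y_{1:t}$. The chain rule gives
$$\mathrm{KL}(\nu_t\|\Pi_t)=A+B,\qquad A=\mathrm{KL}(U\|\pi_t),\quad B=\mathrm E\,\mathrm{KL}\big(a(\cdot|U)\|a^*(\cdot|U)\big).$$

*Step 1: the parameter.* Put $\Sigma=S+(r_t-\varepsilon/h^2)I$, reading $0/0$ as $0$. It is positive definite, with $\operatorname{tr}\Sigma\le C\sigma^2$. In case (ii), (10) gives $\Sigma\ge c_1I/(2\bar t)$. Let $\widetilde U=\beta U+h\xi$, with $\xi\sim\gamma=N(0,\Sigma)$ independent of everything else. Given $(\vartheta,X)$, both $\widetilde U$ and $U'$ are $N(\beta\vartheta,h^2S+r_{t+1}I)$. So
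$$(\vartheta,X,\widetilde U)\overset{L}{=}(\vartheta,X,U').\tag{13}$$
Write $A'=\mathrm{KL}(U'\|\pi_t)$.

In case (i), the differential entropy of $\widetilde U$ is at least that of $U$ plus $p\log\beta$. The two have the same mean, and the Hessian of $\log\pi_t$ is $O(\bar t)$. So their expectations of $\log\pi_t$ differ by at most $C\bar th^2\sigma^2$, and
$$A'\le A+Ch^2(1+\bar t\sigma^2).\tag{14}$$

In case (ii), write $\log(\gamma/\pi_t)=q+\rho$, where $q$ is the second order Taylor polynomial at $0$. Then $A=H+\mathrm Eq(U)+\mathrm E\rho(U)$, with $H=\mathrm{KL}(U\|\gamma)$. Replace $U$ by $\widetilde U$ in each term. By (4), the first falls by at least $h^2H$. The second changes by at most $C\bar t\varepsilon$, since the mean is unchanged, the covariance falls by $\varepsilon I$, and $\|\nabla^2q\|\le C\bar t$.

The third changes by $\mathrm E\psi(U)$, where $\psi(u)=\mathrm E\rho(\beta u+h\xi)-\rho(u)$. Invariance of $\gamma$ gives $\gamma(\psi)=0$. The function $\rho$ vanishes to second order at $0$ and has third derivatives $O(\bar t)$, while $1-\beta\le h^2$. Hence
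$$|\nabla\psi(u)|=|\beta\,\mathrm E\nabla\rho(\beta u+h\xi)-\nabla\rho(u)|\le C\bar th^2(|u|^2+\operatorname{tr}\Sigma).$$
Couple $U$ optimally with $\gamma$, and use the Cauchy–Schwarz inequality and (4):
$$\mathrm E\psi(U)\le C\bar th^2\sigma^2\,\mathcal W(U,\gamma)\le C\bar th^2\sigma^3\sqrt H\le h^2H+Ch^2\bar t^2\sigma^6.$$
The terms in $H$ cancel, which leaves
$$A'\le A+C\bar t\varepsilon+Ch^2\bar t^2\sigma^6.\tag{15}$$

*Step 2: the hidden state.* The density of $X'$ given $U'=u$ is $a'(x|u)=\mathrm E[f_{\vartheta'}(x|X)|U'=u]$. Put $B'=\mathrm E\,\mathrm{KL}(a'(\cdot|U')\|a^*(\cdot|U'))$. Let $\tilde a(\cdot|u)$ and $\tilde a^*(\cdot|u)$ be the conditional means of $a(\cdot|U)$ and $a^*(\cdot|U)$ given $\widetilde U=u$. By joint convexity their expected divergence is at most $B$.

By (13), $\tilde a(x|u)=\mathrm E[f_\vartheta(x|X)|U'=u]$. Assumption 1 and Lemma 1 therefore give
$$\mathrm E\|a'-\tilde a\|_\infty^2+\mathrm E\|a^*-\tilde a^*\|_\infty^2\le C\,\mathrm E|\vartheta'-\vartheta|^2+C\,\mathrm E|\widetilde U-U|^2\le Ch^2\sigma^2.$$
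So $\sqrt{B'}\le\sqrt B+Ch\sigma$ by (5).

Put $\kappa_u(y,x''|x')=g_u(y|x')f_u(x''|x')$ and draw $(y_{t+1},X'')$ from $\kappa_{\vartheta'}(\cdot|X')$. Let $\bar\nu$ be the density of $(U',y_{t+1},X'')$, and $\bar\Pi$ the true density of $(\theta,y_{t+1},x_{t+2})$ given $y_{1:t}$. Then $\mathrm{KL}(\bar\nu\|\bar\Pi)=A'+B''$, where $B''$ is the conditional divergence given the first coordinate.

Since $\kappa_u\ge C_0^{-2}$, joint convexity shows that $\kappa_u$ contracts relative entropy by the factor $\varrho=1-C_0^{-2}$. Using $\kappa_{\vartheta'}$ in place of $\kappa_{U'}$ changes the conditional density by at most $C\,\mathrm E[|U'-\vartheta'|\,|\,U']$. By (5), $\sqrt{B''}\le\sqrt{\varrho B'}+C\sqrt{r_t}$. As $(\sqrt\varrho\,x+y)^2\le x^2+y^2/(1-\varrho)$,
$$B''\le B+C(h^2\sigma^2+r_t).\tag{16}$$

*Step 3: sampling.* Let $\bar\nu_n(u,y,x'')$ be the average of $\phi_{r_{t+1}}(u-\theta)\kappa_\theta(y,x''|x)$ over the $n$ new particles $(\theta,x)$. These are i.i.d., and $\mathrm E\bar\nu_n=\bar\nu$. Also $\bar\nu_n=\widehat p_{t+1}(y)\nu_{t+1}$ and $\bar\Pi=p_{t+1}(y)\Pi_{t+1}$. The chain rule gives the identity
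$$\mathrm EF_{t+1}-\log(\widehat Z_t/Z_t)=\mathrm E\,\mathrm{KL}(\bar\nu_n\|\bar\Pi)=A'+B''+\mathrm E\,\mathrm{KL}(\bar\nu_n\|\bar\nu).\tag{17}$$

Pointwise, $\operatorname{Var}\bar\nu_n\le\alpha\bar\nu$ with $\alpha=C/(nr_{t+1}^{p/2})$. Jensen's inequality under the weighting $\bar\nu_n/\bar\nu$ gives
$$\mathrm E\big[\bar\nu_n\log(\bar\nu_n/\bar\nu)\big]\le\bar\nu\log(1+\alpha/\bar\nu)\le\min\big(\alpha,\sqrt{\alpha\bar\nu}\big).$$
Use the first bound for $|u|\le R$. Elsewhere use $\sqrt{\alpha\bar\nu}\le\alpha(R/|u|)^k+\bar\nu\,(|u|/R)^k$. For $k\ge p+1$, integration gives
$$\mathrm E\,\mathrm{KL}(\bar\nu_n\|\bar\nu)\le C\alpha R^p+R^{-k}\,\mathrm E|U'|^k.\tag{18}$$

*Step 4: summing.* We now remove the conditioning. Since $\bar tr_t\le\mathcal E_1\le1$, Lemma 5 and (10) bound the $L^k(Q)$ norms of $|U|1_{\{t<\tau\}}$ and $|U'|1_{\{t<\tau\}}$ by $Ck^2\lambda_tb_t$. In (18) take $R$ to be $e$ times this bound, with $k=k_0+2\log\bar t$. The expected sum of (18) over $t<\tau$ is then at most $C(k_0^{2p}\mathcal E_2+e^{-k_0})$. With $k_0=p+1+\log(1/\mathcal E_2)$ this is at most $C\sqrt{\mathcal E_2}$.

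Summation by parts gives $\sum_{t<T}\bar t(r_t-r_{t+1})\le\mathcal E_1$. Also $\mathrm E_Q[\sigma^j;t<\tau]\le C(\lambda_tb_t)^j$ for $j=2,6$. In case (i) the $\lambda_t$ are bounded, and the terms involving $h$ in (14) and (16) sum to at most $C\bar h^2T\log n$. In case (ii), $\lambda_tb_t\le C\bar t^{-1/2}\log n$, and those in (15) and (16) sum to at most $C\bar h^2\log^7n$.

It remains to bound $\mathrm EF_0$. Step 3 applies to the initial sample. The divergence of $\mathrm E\nu_0$ from $\Pi_0$ is at most $Cr_0$. Indeed, blurring raises the entropy of $\pi_0$ and changes the mean of $\log\pi_0$ by $O(r_0)$, while (5) bounds the conditional part. Adding up (14) to (18) proves (3). □

### A.3 Proof of Theorem 1

We first show that the filter tracks the posterior whenever Proposition 1 applies with $\mathcal E_1,\mathcal E_2,\mathcal E_3\to0$. Fix $K$ and $\delta$. By (3), $P_\tau$ and $Q_\tau$ merge in total variation, and $\mathrm{KL}(\mu_\tau*\phi_{r_\tau}\|\pi_\tau)\to0$ in $Q$-probability. By (2) and Lemma 5,
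$$\sum_{t\le T}Q\Big(\mathcal O_t,\ \mu_t(|\cdot-m_t|^{20})>(K'\bar t^{-2/5})^{20}\Big)\le CK'^{-20}\sum_t\frac{\log^{20}(t+2)}{\bar t^2},$$
which is small for large $K'$. Off these events, and on $\mathcal R_\tau$, the moment condition of Lemma 4 holds for $\mu_\tau*\phi_{r_\tau}$. Removing the blur changes $\Delta$ by at most $C\sqrt{\mathcal E_1}$. Hence $Q(\mathcal R_\tau,\Delta_\tau>\delta)\to0$, and the same holds under $P$.

It follows that $\limsup_nP(\max_{t\le T}\Delta_t>\delta)\le\sup_nP(\mathcal R_\infty^c)$. Letting $K\to\infty$ proves tracking. The claim about $\widehat Z_t$ follows from Doob's inequality, since $\widehat Z_t/Z_t$ is a $P$-martingale and $\mathrm E_P|\widehat Z_\tau/Z_\tau-1|\to0$.

We now choose the $r_t$ in case (ii). Put $\ell=\log n$ and $\bar h=\ell^{-4}$, so that $\mathcal E_3=1/\ell$. For $p\le2$ take $r_t=1/(\ell T)$. Then $\mathcal E_1\le2/\ell$ and $\mathcal E_2\le C\ell^{7p/2+1}T/n\to0$.

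For $p\ge3$ we may assume $\omega_n^2\le\ell$. Put $s=\lceil n^{1/(2p)}\rceil$ and
$$r_t=\frac1{\ell^2\{n^{2/p}+\max(t,s)\}}+\frac{c_1(\omega_nh_n^*)^2}4\sum_{\max(t,s)\le j\le s^2}\frac1{j+1}.$$
This is constant for $t\le s$. For $t\ge s$, each of its two terms falls by at most $c_1(\omega_nh_n^*)^2/(4\bar t)$ per step, so (ii) holds. Next, $\mathcal E_1\le C/\ell+Cs^2\omega_n^2n^{-2/p}\to0$.

For $t\le s$ we have $r_t\ge c\,\omega_n^2n^{-2/p}$. For $t>s$ we have $(\bar tr_t)^{-p/2}\le C\ell^p(1+n\bar t^{-p/2})$. As $p\ge3$,
$$\mathcal E_2\le C\omega_n^{-p}+C\ell^{4p}\big(T/n+s^{-1/2}\big)\to0.\qquad\square$$

### A.4 Proof of Theorem 2

Put $\varepsilon=n^{-1/p}$ and $\bar h=Ch_n^*$. For $1\le T\le\eta n^{2/p}$, use case (i) of Proposition 1 with $r_t=\eta^{-1/2}\varepsilon^2$. Then
$$\mathcal E_1\le2\sqrt\eta,\qquad\mathcal E_2\le C\eta^{p/4},\qquad\mathcal E_3\le C\eta.\tag{19}$$
If $T=o(n^{2/p})$ we can let $\eta\to0$, and the first part of A.3 gives tracking.

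For the converse, suppose the filter tracks the posterior up to a horizon that is not $o(n^{2/p})$. Along a subsequence it then does so up to $T=\lfloor\eta n^{2/p}\rfloor$, for every small fixed $\eta$. We show that the posterior sometimes settles in a hole in the initial sample, which the particles rarely enter.

Take $\delta=1/2$, and $K$ with $P(\mathcal R_\infty,|\theta|\le K)\ge1/2$. Partition $\mathbb R^p$ into cubes $B$ of side $\varepsilon$. At most $Cn$ of them meet $\{|\theta|\le K\}$. Among these, keep the cubes with $w_B=P(\theta\in B,\mathcal R_\infty)\ge\kappa/n$. For a small fixed $\kappa$ the kept cubes have $\sum_Bw_B\ge1/4$.

For $M>2$, call a kept cube *empty* if no initial particle lies within $M\varepsilon$ of it. This has probability $q_B=(1-a_B)^n$, where $a_B\le CM^p/n$. So $q_B\ge q(M)>0$ for large $n$. Let $H$ be the union of the empty cubes and $H^+$ its $\varepsilon$-neighbourhood. Under $P$ the initial particles are independent of $\theta$ and the data, so
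$$\alpha:=P(\theta\in H,\mathcal R_\infty)=\sum_Bw_Bq_B\ge q(M)/4.$$

Tracking and Lemma 3 give $\mathcal W(\mu_T,\pi_T)=o_P(\varepsilon)$. Hence $\mu_T(H^+)\ge\pi_T(H)-o_P(1)$. Also $P(\mathcal R_T,\tau<T)\to0$, and $\mathrm E_P[\pi_T(H);\mathcal R_T]=P(\theta\in H,\mathcal R_T)\ge\alpha$. The variable $\mu_T(H^+)1_{\{\tau=T\}}$ is $\mathcal G_\tau$ measurable, so (2) gives
$$Q(\vartheta_T\in H^+,\tau=T)\ge\alpha-\|P_\tau-Q_\tau\|_{TV}-o(1).\tag{20}$$

On $\{\tau=T\}$ we have $\vartheta_T=\vartheta_0+\Gamma_T+\sum_{s<\tau}(1-\beta_s)(\widehat m_s-\vartheta_s)$. By (10), the last sum has $L^1(Q)$ norm at most $C\bar h^2\sqrt{T\log n}=o(\varepsilon)$. So, outside an event of probability $o(1)$, ending within $\varepsilon$ of a cube $B$ requires $|\Gamma_T|\ge\operatorname{dist}(\vartheta_0,B)-2\varepsilon$.

The bound (11) is conditional on all the initial particles, and $\bar h^2\log n\le C\varepsilon^2$. The left side of (20) is therefore at most
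$$o(1)+C\sum_B(1-a_B)^{n-1}\int_{\operatorname{dist}(u,B)>M\varepsilon}e^{-c\{\operatorname{dist}(u,B)/\varepsilon-2\}^2}\pi_0(u)\,du\le o(1)+\frac{\zeta(M)}n\sum_Bq_B.$$
Here $\zeta(M)$ does not depend on $\eta$ and tends to zero as $M\to\infty$. The last term is at most $\zeta(M)\alpha/\kappa$.

Choose $M$ with $\zeta(M)\le\kappa/2$. Then (20) gives $\liminf_n\|P_\tau-Q_\tau\|_{TV}\ge q(M)/8$. For small $\eta$ this contradicts (3), (19) and Pinsker's inequality. □

### A.5 Proof of Theorem 3

Put $L=n$ in part (a) and $L=\lfloor h^{-2}\rfloor\le n$ in part (b). Suppose $L/T\to0$ along a subsequence. Let $t=\lfloor T/2\rfloor$ and $\gamma=N(m_t,V_t)$. We show that tracking forces the particle cloud to stand still over $[t,t+L]$, and then that it cannot do so.

*Step 1: the cloud stands still.* The process $\mathrm{KL}(\pi_s\|\pi_t)$, $s\ge t$, is a $P$-submartingale. Its expected increment is the conditional mutual information between $\theta$ and $y_{s+1}$, which is at most $C\operatorname{tr}V_s$ by Lemma 1. As $\operatorname{tr}V_s$ is a supermartingale, the expected total given $y_{1:t}$ is at most $CL\operatorname{tr}V_t=o_P(1)$. Doob's inequality, Lemmas 3 and 4, and tracking give
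$$\max_{t\le s\le t+L}\sqrt t\,\mathcal W(\mu_s,\gamma)\le\delta_n\tag{21}$$
with $P$-probability tending to one, for some deterministic $\delta_n\to0$.

*Step 2: the forecasts are close.* We claim that
$$\sum_{t<s\le t+L}\|\widehat p_s-p_s\|_{L^2}^2=O_P(1).\tag{22}$$
We use the telescoping argument of Del Moral and Guionnet (2001), conditional on $\theta$ and all the data. Let $\widehat\eta_j$ be the unweighted empirical law of the $x_j^{(i)}$. Let $\eta_j$ be the result of one exact filtering step from $\widehat\eta_{j-1}$ at the true $\theta$, with $\eta_0$ the law of $x_0$. Put $v_j^2=\mu_j(|\cdot-\theta|^2)$. Given the earlier particles, $\widehat\eta_j$ is an i.i.d. sample from a law within $Cv_{j-1}$ of $\eta_j$ in total variation, where $v_{-1}=0$.

Started from a law $\eta$ at time $j$, the exact filter gives $y_s=y$ the forecast density $\eta(G\psi)/\eta(G)$. Here $G(x)$ is the likelihood of $y_{j:s-1}$ given $x_j=x$, and $\sup G/\inf G\le C$. The function $\psi(x)$ is the forecast density given $x_j=x$, and its oscillation is at most $C\varrho^{s-j}$, as in Lemma 1. So replacing $\eta_j$ by $\widehat\eta_j$ changes the forecast by at most $C\varrho^{s-j}|(\widehat\eta_j-\eta_j)(\psi')|$, where $|\psi'|\le1$ and $\psi'$ does not depend on the sample at time $j$.

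Sum over $j$, and use the Lipschitz bounds of Assumption 1 and Lemma 1. This gives
$$\|\widehat p_s-p_s\|_{L^2}\le R_s+C\sum_{j\le s}\varrho^{s-j}v_j+C\pi_{s-1}(|\cdot-\theta|),\qquad\mathrm E_PR_s^2\le C/n.$$
When $\Delta_j\le1$ we have $v_j^2\le4\pi_j(|\cdot-\theta|^2)$. By (9), the sum in (22) is $O_P(L/n+L/t)$, as claimed.

*Step 3: a change of measure.* Let $Q'$ agree with $P$ on $\mathcal G_t$, then draw a tag from the weights and continue as $Q$ does. Let $\sigma$ be the first $s\ge t$ at which the bound in (21) fails or the partial sum in (22) exceeds $K$, capped at $t+L$. Let $\mathcal A\in\mathcal G_t$ be the event that $t\operatorname{tr}V_t\le K$ and $\sqrt t\,\mathcal W(\mu_t,\gamma)\le\delta_n$. In part (b) require also that $|V_{t,12}|\ge a/t$. For large $K$, $P(\mathcal A,\sigma=t+L)$ is bounded away from zero.

The forecast densities are bounded above and below, and the partial sum up to $\sigma$ is at most $K+C$. So the relative entropies between $P$ and $Q'$ on $\mathcal G_\sigma$ are bounded in both directions, and the two sequences of laws are mutually contiguous. Hence
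$$\liminf_nQ'(\mathcal A,\sigma=t+L)>0,\qquad\sqrt t\,\mathcal W(\mu_\sigma,\gamma)\to0\ \text{ in }Q'\text{-probability}.\tag{23}$$
Under $Q'$, averaging over $y_{s+1}$ turns $\mu_{s+1}$ into the unweighted law of the new particles.

*Step 4: part (a).* The process $Y_s=\sqrt t(\widehat m_{s,1}-m_{t,1})$ is a $Q'$-martingale. So is $t\mu_s(|\cdot-m_t|^2)$, because the jitter is matched. Thus $Y_\sigma1_{\mathcal A}$ is bounded in $L^2$, and by (23) it tends to zero in $L^1$. With $\Lambda(x)=\sqrt{1+x^2}-1$ we get $\mathrm E_{Q'}[\Lambda(Y_\sigma);\mathcal A]\to0$.

On $\mathcal A$ and for $s<\sigma$, we have $|Y_s|\le1$ and $c\le t\widehat V_{s,11}\le C$. Averaging $Y_{s+1}-Y_s$ over $y_{s+1}$ leaves the mean $\bar z$ of $n$ centred i.i.d. variables with variance $t\widehat V_{s,11}$. Their fourth moment is at most $Cn$, since every weight is at least $c/n$. So $\mathrm E\bar z^2\ge c/n$ and $\mathrm E\bar z^4\le C/n^2$.

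For $|x|\le1$ we have $\Lambda(x+z)\ge\Lambda(x)+\Lambda'(x)z+c(z^2-z^4)$. By Jensen's inequality, each step before $\sigma$ therefore raises the conditional mean of $\Lambda(Y_s)$ by at least $c/n$. So $\mathrm E_{Q'}[\Lambda(Y_\sigma);\mathcal A]\ge c\,Q'(\mathcal A,\sigma=t+n)$, which contradicts (23).

*Step 5: part (b).* Put $z_s=\sqrt t(\vartheta_s-m_t)$ and $Y_s=\mathrm E_{Q'}[z_{s,1}z_{s,2}|\mathcal G_s]$. Since $S_s$ is diagonal,
$$\mathrm E_{Q'}[Y_{s+1}-Y_s|\mathcal G_s]=-h_s^2\,t\widehat V_{s,12}.$$
On $\mathcal A$ and for $s<\sigma$, $t\widehat V_{s,12}=tV_{t,12}+o(1)$ uniformly. Therefore
$$\mathrm E_{Q'}\big[\operatorname{sign}(V_{t,12})(Y_t-Y_\sigma);\mathcal A\big]\ge\tfrac12ah^2L\,Q'(\mathcal A,\sigma=t+L)\ge c.$$
By (23) the integrand tends to zero in probability. To reach a contradiction it is enough to show that $|z_\sigma|^21_{\mathcal A}$ is uniformly integrable.

We have $|z_\sigma|\le|z_t|+\delta_n+\sqrt t|N_\sigma|$, where $N$ is the noise process of Lemma 5, started at $t$ and stopped at $\sigma$. On $\mathcal A$ the bound (12) applies with $v=C/t$ and $L\bar h^2\le C$, so $\sqrt tN_\sigma$ has uniformly Gaussian tails. Finally, on $\mathcal A$ the vector $z_t$ is within $\delta_n$ in $L^2$ of a conditionally Gaussian vector with bounded covariance. This gives uniform integrability. □

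## References

Andrieu, C., A. Doucet, and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society, Series B 72*, 269–342.

Bakry, D., I. Gentil, and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Cham: Springer.

Carmier, P., O. Kyrgyzov, and P.-H. Cournède (2017). A critical analysis of resampling strategies for the regularized particle filter. arXiv:1705.04219.

Chen, Y., M. Gerber, C. Andrieu, and R. Douc (2024). Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.

Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Annals of Statistics 32*, 2385–2411.

Clark, J. M. C., D. L. Ocone, and C. Coumarbatch (1999). Relative entropy and error bounds for filtering of Markov processes. *Mathematics of Control, Signals and Systems 12*, 346–360.

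Crisan, D. and J. Míguez (2017). Uniform convergence over time of a nested particle filtering scheme for recursive parameter estimation in state-space Markov models. *Advances in Applied Probability 49*, 1170–1200.

Del Moral, P. and A. Guionnet (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 37*, 155–194.

Flury, T. and N. Shephard (2009). Learning and filtering via simulation: smoothly jittered particle filters. Discussion Paper 469, Department of Economics, University of Oxford.

Goldfeld, Z., K. Greenewald, J. Niles-Weed, and Y. Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory 66*, 4368–4391.

Gordon, N. J., D. J. Salmond, and A. F. M. Smith (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F 140*, 107–113.

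Huggins, J. H. and D. M. Roy (2019). Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli 25*, 584–622.

Kantas, N., A. Doucet, S. S. Singh, J. Maciejowski, and N. Chopin (2015). On particle methods for parameter estimation in state-space models. *Statistical Science 30*, 328–351.

Le Gland, F. and N. Oudjane (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Annals of Applied Probability 14*, 144–187.

Liu, J. and M. West (2001). Combined parameter and state estimation in simulation-based filtering. In A. Doucet, N. de Freitas, and N. J. Gordon (Eds.), *Sequential Monte Carlo Methods in Practice*, pp. 197–223. New York: Springer.

Lyons, R., R. Pemantle, and Y. Peres (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability 23*, 1125–1138.

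Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis 6*, 587–600.

West, M. (1993). Approximating posterior distributions by mixtures. *Journal of the Royal Statistical Society, Series B 55*, 409–422.
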